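\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\Cp}{C_{\mathrm p}}
\newcommand{\Ws}{W_{\mathrm s}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}
\title{Zero Private Capacity Is Undecidable for\\
Classical--Quantum Wiretap Channels of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
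We prove that no algorithm decides whether a memoryless wiretap channel
with classical input and quantum outputs has zero private capacity. This
holds for one fixed input alphabet and fixed output spaces, with matrix
entries in $\mathbb Q(i)$, when each of the two receivers obtains only a
classical symbol and one qubit. The zero-capacity channels of this size
are not recursively enumerable, so no system of checkable converse
certificates covers them all. The proof uses
$\mathrm{MIP}^*=\mathrm{RE}$. Independently of that theorem, we construct
a semialgebraic arc of channels with $24$ input letters along which the
capacity vanishes and reappears infinitely often. Consequently, no formula
with auxiliary systems of bounded dimension, and more generally no
function definable in an o-minimal structure, describes the private
capacity or its zero set. Both results rest on two constructions. A fixed
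qubit side channel turns the zero-capacity condition into an entropy
Hessian inequality with an arbitrary quantum reference. Left and right
multiplication on that reference then act as the two players of a Bell
experiment.
\end{abstract}

\section{Introduction}
\subsection{Formulation of the zero-capacity problem}
A classical--quantum (cq) wiretap channel $W$ maps each letter $x$ of a
finite alphabet to a state $\rho_x$ for Bob and a state $\sigma_x$ for Eve.
Its private capacity is~\cite{CWY,Devetak}
\begin{equation}
 \Cp(W)=\sup_{n\ge1}\frac1nP^{(1)}(W^{\otimes n}),\qquad
 P^{(1)}(W)=\max_{p_{UX}}\{I(U;B)-I(U;E)\}.
 \label{eq:capacity}
\end{equation}
We ask whether one can tell from the matrices $\rho_x,\sigma_x$ that
$\Cp(W)=0$.

For classical outputs one can. A single use suffices
in~\eqref{eq:capacity}~\cite{CK}, and the capacity vanishes exactly when
Eve's output entropy minus Bob's is concave in the input
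law~\cite{vanDijk}. The Hessian of this difference is a rational function,
so the condition is decidable by real quantifier elimination.

For quantum outputs, several uses can do better than one~\cite{TBR,HS}.
Salek and Hayashi~\cite{SH} derived from the relative-entropy geometry of
the objective a monotone iteration that applies at every fixed blocklength.
It produces achievable rates, and they list stopping certificates among the
next steps. The most basic such certificate would state that no blocklength
gives a positive rate. We show that no effective system of these
certificates is complete.

\subsection{Related results and contribution}
For channels with quantum inputs, private information can be superadditive
over arbitrarily many uses~\cite{ES}, and private capacity can be
superactivated~\cite{ZW}. Detecting quantum capacity can require
arbitrarily many uses~\cite{Cubitt}. Xiao~\cite{Xiao} recently proved that
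the quantum capacity cannot be approximated when the dimensions are part of
the input. That proof passes through an entropy difference of two cq
families, without the variable $U$, and separates two thresholds rather
than testing for zero. Xiao also reports two manuscripts that propose
undecidability of complete information comparisons and of vanishing quantum
capacity. We have not seen them and do not use them. We claim no priority
for undecidability of the complete order itself.

In this paper the input is classical, so the sender has no entanglement at
its disposal, and the size of the channel is fixed. We prove three results.
\begin{itemize}
\item There is a fixed size at which the set of zero-capacity channels with
entries in $\mathbb Q(i)$ is not recursively enumerable
(Theorem~\ref{thm:undecidable}). Each receiver gets a classical symbol and
one qubit.
\item There is a semialgebraic family $W_h$, $0<h\le1$, with $24$ inputs and
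fixed output spaces, whose capacity is positive at $h=1/n$ and zero at
$h=1/(n+\frac14)$ for every integer $n\ge1$ (Theorem~\ref{thm:arc}). This
excludes every finite-letter formula in the sense of
Section~\ref{subsec:formula}.
\item For every cq wiretap channel, zero capacity in the presence of one
fixed qubit side channel is equivalent to a two-sided resolvent inequality
in all matrix dimensions (Theorem~\ref{thm:criterion}).
\end{itemize}
The first two results also hold for one-way secret-key distillation
(Corollary~\ref{cor:key}).

\subsection{Channel ordering and the scope of the results}
The condition $\Cp(W)=0$ says that Eve is less noisy than Bob at every
blocklength, in the sense of Watanabe~\cite{Watanabe}. The
\emph{complete} less-noisy order~\cite{HRS} is a sufficient condition for
this. It makes the comparison with an arbitrary quantum reference given to
both receivers. A classical sender can only prepare mixtures of product
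states, so it is not evident that a violation of the complete order can be
turned into a code. Theorem~\ref{thm:criterion} shows that it can, once six
input letters are added.

In our channels both receivers are quantum and the output states are
singular. The positive capacities come with no quantitative lower bound,
and we make no claim about approximating $\Cp$ within a given additive
error. The size in Theorem~\ref{thm:undecidable} is an absolute constant
that we have not tried to minimize.

\subsection{Conventions}
Only the marginals enter~\eqref{eq:capacity}, and the joint output may be
taken to be $\rho_x\otimes\sigma_x$. Hilbert spaces are finite-dimensional
except in Section~\ref{sec:undecidable}. We write $S(A)=-\Tr A\log A$ for
any $A\ge0$, with natural logarithms. Whenever an inverse is taken, the
output spaces are restricted to the supports of $\sum_x\rho_x$ and
$\sum_x\sigma_x$.

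\section{The entropy Hessian and a universal side channel}

\subsection{Two quadratic forms}
Let $L_A$ and $R_A$ denote left and right multiplication by $A$. For
$A,A'>0$ and a rectangular matrix $V$ of matching size, define
\begin{equation}
 q(A,A';V)=\langle V,(L_A+R_{A'})^{-1}V\rangle
 =\max_K\{2\re\Tr K^\dagger V-\Tr K^\dagger(AK+KA')\}.
 \label{eq:q}
\end{equation}
The inner product is Hilbert--Schmidt. The form $q$ is nonincreasing in $A$
and $A'$. It is subadditive and positively homogeneous in the triple
$(A,A',V)$, and $q(A,A';V)=q(A',A;V^\dagger)$. If $A$ and $A'$ are block
diagonal, it is a sum over the blocks of $V$.

For Hermitian $V$, the Hessian of $-S$ at $A$ is the
Bogoliubov--Kubo--Mori form
\begin{equation}
 g(A;V)=\int_0^\infty\Tr\big[V(A+r)^{-1}V(A+r)^{-1}\big]\,dr
 =\int_0^\infty q(A,sA;V)\,\frac{ds}{1+s}.
 \label{eq:g}
\end{equation}
In an eigenbasis of $A$, both integrals give $|V_{ij}|^2$ the symmetric
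weight $(\log a_i-\log a_j)/(a_i-a_j)$; see~\cite{LR}.

For a family $P=(P_x)$ of matrices indexed by the input letters, put
\[
 \bar P=\sum_xP_x,\qquad P_B=\sum_xP_x\otimes\rho_x,\qquad
 P_E=\sum_xP_x\otimes\sigma_x.
\]
Given $P_x>0$ on a space $\mathcal R$, $Q_x>0$ on a space $\mathcal R'$, and
$V_x:\mathcal R'\to\mathcal R$, define
\[
 \Delta(P,Q;V)=q(P_B,Q_B;V_B)-q(P_E,Q_E;V_E).
\]

\begin{lemma}[Invariance]
\label{lem:invariance}
For any $K:\mathcal R'\to\mathcal R$, replacing every $V_x$ by
$V_x+P_xK+KQ_x$ leaves $\Delta(P,Q;V)$ unchanged.
\end{lemma}

\begin{proof}
The replacement adds $(L_{P_B}+R_{Q_B})(K\otimes1)$ to $V_B$. Since
$\Tr\rho_x=1$, Bob's form changes by
$2\re\Tr K^\dagger\bar V+\Tr K^\dagger(\bar PK+K\bar Q)$. Eve's form changes
by the same amount.
\end{proof}

\subsection{The zero-capacity criterion}
Let $\Ws$ be the channel with six inputs that gives each receiver a copy of
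the chosen state among
\[
 |0\rangle,\qquad|1\rangle,\qquad
 (|0\rangle+z|1\rangle)/\sqrt2\quad(z=\pm1,\pm i).
\]
In the direct sum $W\oplus\Ws$, the sender picks a letter of either channel,
and the outputs of the two channels occupy orthogonal subspaces.

\begin{theorem}[Zero-capacity criterion]
\label{thm:criterion}
For every cq wiretap channel $W$, the following are equivalent. In (b) and
(c), the reference spaces have arbitrary finite dimensions.
\begin{enumerate}
\item[(a)] $\Cp(W\oplus\Ws)=0$.
\item[(b)] $g(P_B;V_B)\le g(P_E;V_E)$ for all $P_x>0$ and all Hermitian
$V_x$.
\item[(c)] $\Delta(P,Q;V)\le0$ for all $P_x,Q_x>0$ and all $V$ with
$\bar V=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(c) implies (b).}
For $s>0$, solve $\bar PK+sK\bar P=-\bar V$. Lemma~\ref{lem:invariance} and
(c) give $\Delta(P,sP;V)\le0$. Integrate using~\eqref{eq:g}.

\emph{(b) implies (c).}
Suppose $\Delta(P,Q;V)>0$. The function $d(s)=\Delta(P,sQ;V)$ is continuous,
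is $O(1/(1+s))$, and is positive at $s=1$. By partial fractions, the closed
real span of the functions $1/(r+s)$, $r>0$, is an algebra. It is therefore
all of $C_0[0,\infty)$ by the Stone--Weierstrass theorem. Approximating a
bump at $s=1$ gives
\[
 \varphi(s)=\sum_{l=1}^m\frac{c_l}{r_l+s}\qquad\text{with}\qquad
 \int_0^\infty\varphi(s)^2d(s)\,\frac{ds}{1+s}>0.
\]
On $\mathcal R\oplus\mathcal R'^{\oplus m}$ define an operator
$P^\varepsilon_x$, and define two maps from $\mathcal R'$ into this space, by
\[
 P_x^\varepsilon=\begin{pmatrix}
 P_x&\varepsilon V_x&\cdots&\varepsilon V_x\\
 \varepsilon V_x^\dagger&r_1Q_x&&\\
 \vdots&&\ddots&\\
 \varepsilon V_x^\dagger&&&r_mQ_x\end{pmatrix},\quad
 Y_x=\begin{pmatrix}0\\c_1Q_x\\\vdots\\c_mQ_x\end{pmatrix},\quad
 K_s=\begin{pmatrix}0\\c_1/(r_1+s)\\\vdots\\c_m/(r_m+s)\end{pmatrix}.
\]
For small $\varepsilon$ we have $P_x^\varepsilon>0$. Let $\hat V_x$ be the
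column with entries $V_x,0,\ldots,0$. Then
\[
 P_x^\varepsilon K_s+sK_sQ_x=Y_x+\varepsilon\varphi(s)\hat V_x,
\]
so Lemma~\ref{lem:invariance} gives
$\Delta(P^\varepsilon,sQ;Y)
=\varepsilon^2\varphi(s)^2\Delta(P^\varepsilon,sQ;\hat V)$.
Test (b) at the family $P_x^\varepsilon\oplus Q_x$, in the Hermitian
direction whose only nonzero blocks are $Y_x$ and $Y_x^\dagger$. These two
blocks contribute equally to~\eqref{eq:g}. Bob's side of (b) minus Eve's is
thus
\[
 2\varepsilon^2\int_0^\infty\varphi(s)^2\,
 \Delta(P^\varepsilon,sQ;\hat V)\,\frac{ds}{1+s}.
\]
As $\varepsilon\to0$, $\Delta(P^\varepsilon,sQ;\hat V)$ tends to $d(s)$ and
is uniformly $O(1/(1+s))$. The integral is therefore positive for small
$\varepsilon$, and (b) fails.

\emph{(b) implies (a).}
The function $\Phi(P)=S(P_E)-S(P_B)$ is continuous and positively
homogeneous on families $P_x\ge0$. Condition (b) says that it is concave.
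Passing from $W$ to $W\oplus\Ws$ does not change $\Phi$, because the
entropies of the added blocks cancel.

For an input law $p$ on $n$ uses of $W\oplus\Ws$, let
$\Phi_n(p)=S(E^n)-S(B^n)$. The quantity $I(U;E^n)-I(U;B^n)$ is the Jensen
gap of $\Phi_n$, so (a) holds exactly when every $\Phi_n$ is concave. Now
\[
 \Phi_n(p)=\sum_{i=1}^n
 \big[S(B^{<i}E_iE^{>i})-S(B^{<i}B_iE^{>i})\big].
\]
The $i$th term is $\Phi$ at a family on $B^{<i}E^{>i}$ that depends linearly
on $p$. Hence $\Phi_n$ is concave.

\emph{(a) implies (b).}
Let $\cC_n$ be the convex cone generated by the $n$-fold tensor products of
the six output projections of $\Ws$. Using $\Ws$ $n$ times and $W$ once, we
see from (a) that $\Phi$ is concave on families with $P_x\in\cC_n$. This cone
spans the Hermitian matrices, so it has nonempty interior. Thus the
inequality in (b) holds at interior families for every Hermitian $V$. By
continuity it holds whenever the $P_x\in\cC_n$ are positive definite.

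Next we pass to a subspace. Let $\Pi$ project onto the span of the
computational basis vectors of Hamming weight one, identified with
$\mathbb C^n$. Note that $1-\Pi\in\cC_n$. Take $P_x\in\cC_n$ whose
compressions to $\mathbb C^n$ are positive definite, and take
$V_x=\Pi V_x\Pi$. The inequality holds for the positive definite family
$P_x+\Lambda(1-\Pi)$, for every $\Lambda>0$. As $\Lambda\to\infty$, the Schur
complement formula shows that the resolvents in the first integral
of~\eqref{eq:g} decrease to those of the compressed operators, extended by
zero. By dominated convergence, the inequality holds for all positive
definite families in the cone $\Pi\cC_n\Pi$ on $\mathbb C^n$. This cone
contains $zz^\dagger$ for every $z\in\{\pm1,\pm i\}^n$, because
$\Pi\bigotimes_l(|0\rangle+z_l|1\rangle)=z$.

Finally, let $P_x>0$ on $\mathbb C^d$ be arbitrary. After a common rescaling,
each $P_x$ is a sum of matrices $vv^\dagger$ with all $|v_a|\le\frac12$. Put
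$n=dN$. For each such $v$, choose independent random
$z_{a,l}\in\{\pm1,\pm i\}$ with mean $v_a$, where $a\le d$ and $l\le N$. If
$w\in\mathbb C^N$ is the uniform unit vector, then
\[
 \tfrac1N\,\mathbb E\,zz^\dagger
 =vv^\dagger\otimes ww^\dagger+\tfrac1N\diag(1-|v_a|^2)\otimes1.
\]
Hence $P_x\otimes ww^\dagger+N^{-1}D_x\otimes1\in\Pi\cC_n\Pi$, with $D_x>0$
independent of $N$. These operators leave $\mathbb C^d\otimes w$ invariant.
The directions $V_x\otimes ww^\dagger$ therefore give the inequality for
$P_x+D_x/N$. Let $N\to\infty$.
\end{proof}

\subsection{Comparison with earlier channel orders}
Condition (b) is the complete less-noisy order, and its sufficiency for zero
capacity is the tensorization argument of~\cite{HRS}. The implication from
(c) to (b) corresponds to Hirche's passage from complete measured-$\chi^2$
comparison to the complete less-noisy order~\cite[Theorem~3.2]{Hirche}. The
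use of a dominant background to hide part of the output space is related to
the support argument of Zhu and Wang~\cite{ZW}. Our constructions also need
the two converse implications. The first isolates one value of $s$
in~\eqref{eq:g}, and the second builds an arbitrary reference from product
states.

\section{Wiretap channels that test a Bell inequality}

\subsection{From quadratic expressions to channels}
Take positive definite matrices $P_1,\ldots,P_m$ on $\mathcal R$ and
$Q_1,\ldots,Q_m$ on $\mathcal R'$, with sums $\bar P$ and $\bar Q$. On the
Hilbert space of maps $\mathcal R'\to\mathcal R$, set
\begin{equation}
 \cJ=L_{\bar P}+R_{\bar Q},\qquad
 Z_c=\cJ^{-1/2}L_{P_c}\cJ^{-1/2},\qquad
 Z_{m+c}=\cJ^{-1/2}R_{Q_c}\cJ^{-1/2}.
 \label{eq:tuple}
\end{equation}
We call $Z=(Z_1,\ldots,Z_{2m})$ an \emph{admissible tuple}. Its entries are
positive and sum to the identity. For a real symmetric $2m\times2m$ matrix
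$\Gamma$, write $\Gamma(Z)=\sum_{c,d}\Gamma_{cd}Z_cZ_d$. Let $\lambda(\Gamma)$
be the supremum of $\langle u,\Gamma(Z)u\rangle$ over admissible tuples and
unit vectors.

\begin{proposition}[Channel realization]
\label{prop:realization}
For every $\Gamma$ and $\eta>0$ there is a cq wiretap channel with $2m+2$
inputs that satisfies condition (c) if $\lambda(\Gamma)\le-\eta$ and violates
it if $\lambda(\Gamma)>\eta$. Its output spaces depend only on $m$, and its
states are block diagonal with fixed blocks of dimension at most two. Their
entries are obtained from $\Gamma$ and $\eta$ by rational operations and
absolute values.
\end{proposition}

\begin{proof}
Put
\[
 \gamma=\eta+\sum_{c,d}|\Gamma_{cd}|,\qquad t=\frac\eta{8\gamma},\qquad
 \theta=\frac{t^2\eta}{4\gamma},\qquad\kappa=\frac1{32\gamma}.
\]
The identity $(1+y)^{-1}=1-y+y^2-y^3(1+y)^{-1}$ shows that
\[
 (1+tZ_c+tZ_d)^{-1}-(1+tZ_c)^{-1}-(1+tZ_d)^{-1}+1
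\]
differs from $t^2(Z_cZ_d+Z_dZ_c)$ by at most $8t^3$ in norm. Up to sign, each
of its four terms is $Z(l)^{-1}$, where $Z(l)=\sum_cl_cZ_c$ and
$l\in[1,2]^{2m}$. Multiply by $\Gamma_{cd}/2$ and sum over $c,d$. We obtain
$16m^2$ pairs $(\nu_j,l_j)$, independent of $Z$, with
\begin{equation}
 \sum_j|\nu_j|\le2\gamma,\qquad
 \Big\|\sum_j\nu_jZ(l_j)^{-1}-t^2\Gamma(Z)\Big\|\le\frac{t^2\eta}2.
 \label{eq:resolvents}
\end{equation}

\emph{The channel.}
The inputs are $1,\ldots,2m$ and two signal letters $+,-$. Define qubit
matrices
\[
 \tau_j(c)=\begin{cases}l_{j,c}\proj0,&c\le m,\\
 l_{j,c}\proj1,&c>m,\end{cases}\qquad
 \tau_j(\pm)=\begin{pmatrix}l_{j,1}&\pm\theta\\
 \pm\theta&l_{j,m+1}\end{pmatrix}.
\]
Let $[x]$ be the class of $x$ when $+$ and $-$ are identified, and let
$\nu_j^\pm=\max\{\pm\nu_j,0\}$. Set
\begin{equation}
 \rho_x=\Big(\bigoplus_j\kappa\nu_j^+\tau_j(x)\Big)\oplus r_x\proj e,\qquad
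 \sigma_x=\Big(\bigoplus_j\kappa\nu_j^-\tau_j(x)\Big)
 \oplus\tfrac12\proj{[x]}\oplus r'_x\proj e.
 \label{eq:channel}
\end{equation}
Here $r_x,r_x'$ normalize the traces. The qubit blocks have total trace at
most $\frac14$, so $r_x\ge\frac34$ and $r'_x\ge\frac14$.

\emph{The off-diagonal contribution.}
Fix families $P,Q,V$ as in (c). A superscript $0$ will indicate that the
entries $\pm\theta$ in~\eqref{eq:channel} are deleted. Let
$\hat P_c=P_c+P_++P_-$ for $c\in\{1,m+1\}$ and $\hat P_c=P_c$ otherwise.
Define $\hat Q_c$ in the same way, and put $D=V_+-V_-$. Set
\[
 f_j=q\Big(\sum_{c\le m}l_{j,c}\hat P_c,\sum_{c>m}l_{j,c}\hat Q_c;D\Big),\qquad
 f'_j=q\Big(\sum_{c\le m}l_{j,c}\hat Q_c,\sum_{c>m}l_{j,c}\hat P_c;
 D^\dagger\Big),
\]
and $F_\pm=\sum_j\nu_j^\pm(f_j+f_j')$. The form $q(P_B^0,Q_B^0;V_B)$ is a sum
over the matrix entries of the output system. Its off-diagonal entries
contribute $\kappa\theta^2F_+$. For Eve they contribute $\kappa\theta^2F_-$.

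Let $Z$ be the admissible tuple built from $(\hat P_c)_{c\le m}$ and
$(\hat Q_c)_{c>m}$, and put $u=\cJ^{-1/2}D$. Then
$f_j=\langle u,Z(l_j)^{-1}u\rangle$. Likewise
$f_j'=\langle u',Z'(l_j)^{-1}u'\rangle$ for a second admissible tuple $Z'$
and a vector $u'$.

\emph{The case $\lambda(\Gamma)\le-\eta$.}
Write $N=\|u\|^2+\|u'\|^2$. By~\eqref{eq:resolvents} and $Z(l_j)\ge1$, we
have $F_+-F_-\le-t^2\eta N/2$ and $F_++F_-\le2\gamma N$. The choice of
$\theta$ gives
\begin{equation}
 F_+/(1-\theta)\le F_-/(1+\theta).
 \label{eq:F}
\end{equation}
For a class $a$, let $P_a,Q_a,V_a$ be the sums over its letters, and put
$q_0=\sum_aq(P_a,Q_a;V_a)$. The states $\rho_x^0$ form a classical channel
from classes to output symbols, and each class produces $e$ with probability
at least $\frac34$. In the term belonging to $e$, split off the triple
$\frac34(\bar P,\bar Q,\bar V)$, on which $q$ vanishes because $\bar V=0$.
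Each class has remaining weight $\frac14$ in total, so subadditivity gives
$q(P_B^0,Q_B^0;V_B^0)\le q_0/4$.

Since $l_{j,c}\ge1$, we have
$(1-\theta)\tau_j^0(x)\le\tau_j(x)\le(1+\theta)\tau_j^0(x)$. Monotonicity
of $q$ now yields
\[
 q(P_B,Q_B;V_B)\le\frac{q_0/4+\kappa\theta^2F_+}{1-\theta},\qquad
 q(P_E,Q_E;V_E)\ge\frac{q_0}2+\frac{\kappa\theta^2F_-}{1+\theta}.
\]
In the second bound, $q_0/2$ comes from the symbols $[x]$, and we have
dropped nonnegative terms. As $\theta\le\frac12$, \eqref{eq:F} proves (c).

\emph{The case $\lambda(\Gamma)>\eta$.}
Take an admissible tuple, built from matrices $P_c^*,Q_c^*$, and a unit vector
$u$ with $\langle u,\Gamma(Z)u\rangle>\eta$. Choose
\begin{gather*}
 P_1=P_+=P_-=P_1^*/3,\qquad Q_{m+1}=Q_+=Q_-=Q_1^*/3,\\
 P_c=P_c^*,\qquad Q_{m+c}=Q_c^*\qquad(2\le c\le m).
\end{gather*}
Let all remaining $P_c,Q_c$ be $\Lambda$ times the identity. Put
$V_\pm=\pm\frac12\cJ^{1/2}u$ and $V_c=0$. Then $P_B=P_B^0$, $Q_B=Q_B^0$ and
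$V_B^0=0$, and similarly for Eve. Hence
$\Delta(P,Q;V)=\kappa\theta^2\sum_j\nu_j(f_j+f_j')$. The sum
$\sum_j\nu_jf_j$ does not depend on $\Lambda$ and is at least $t^2\eta/2$
by~\eqref{eq:resolvents}. Each $f'_j$ tends to zero as $\Lambda\to\infty$, so
(c) fails.
\end{proof}

\subsection{From Bell functionals to quadratic expressions}
A \emph{strategy} with $k$ binary measurements consists of a bipartite unit
vector $\psi$ and operators $0\le A_i,B_i\le1$, $1\le i\le k$, on the two
tensor factors. Put $A_0=B_0=1$. For a real matrix
$G=(G_{ij})_{i,j=0}^k$, the quantum value is
\[
 \omega(G)=\sup\sum_{i,j=0}^kG_{ij}\langle\psi,(A_i\otimes B_j)\psi\rangle,
\]
where the supremum runs over strategies of all finite dimensions. The
expression is affine in each $A_i$ and each $B_j$, so projections give the
same supremum.

Take $m=2k$. For an admissible tuple write $X_c=Z_c$, $Y_c=Z_{m+c}$,
$T=\sum_cX_c$ and $T'=\sum_cY_c=1-T$. Put $a_0=T$ and $b_0=T'$, and put
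$a_i=kX_i$ and $b_i=kY_i$ for $1\le i\le k$. Define
\[
 \Upsilon=(T-T')^2+\sum_{i=1}^k\big(kX_i+kX_{k+i}-T\big)^2
 +\sum_{i=1}^k\big(kY_i+kY_{k+i}-T'\big)^2.
\]
Given $\varepsilon>0$, let $\Gamma$ be the coefficient matrix of
\begin{equation}
 \Gamma(Z)=2\sum_{i,j=0}^kG_{ij}(a_ib_j+b_ja_i)
 -\frac{C^4}{\varepsilon^3}\Upsilon,\qquad C=28k^3\sum_{i,j}|G_{ij}|.
 \label{eq:Gamma}
\end{equation}
Left and right multiplications commute, but the normalization
in~\eqref{eq:tuple} destroys this property. The next proof restores it on
vectors for which $\Upsilon$ is small.

\begin{proposition}[Recovery of the Bell value]
\label{prop:bell}
The matrix defined by~\eqref{eq:Gamma} satisfies
$\omega(G)\le\lambda(\Gamma)\le\omega(G)+\varepsilon$.
\end{proposition}

\begin{proof}
Identify the maps $\mathcal R'\to\mathcal R$ with a tensor product, so that
$L_P=P\otimes1$ and $R_Q=1\otimes Q^{\mathsf T}$. We absorb the transpose into
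$Q$ and omit identity factors.

For the lower bound, take a strategy with $0<A_i,B_i<1$ for $i\ge1$. Such
strategies are dense. Set $P_i=A_i/k$ and $P_{k+i}=(1-A_i)/k$, and define
$Q_c$ from the $B_i$ in the same way. Then $T=\frac12$, $\Upsilon=0$,
$a_i=A_i/2$ and $b_j=B_j/2$. Thus
$\Gamma(Z)=\sum G_{ij}A_i\otimes B_j$.

For the upper bound, fix an admissible tuple and a unit vector $u$, and put
$\delta=\langle u,\Upsilon u\rangle^{1/2}$. We construct a strategy with state
$u$ such that
\begin{equation}
 \big|4\langle a_iu,b_ju\rangle-\langle u,(A_i\otimes B_j)u\rangle\big|
 \le28k^3\sqrt\delta\qquad(0\le i,j\le k).
 \label{eq:rounding}
\end{equation}
This suffices, because it gives
$\langle u,\Gamma(Z)u\rangle\le\omega(G)+y-y^4/\varepsilon^3$ with
$y=C\sqrt\delta$, and $y-y^4/\varepsilon^3\le\varepsilon$. If $\delta>1$, every
strategy satisfies~\eqref{eq:rounding}. Assume $\delta\le1$.

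We have $T=\bar P(\bar P+\bar Q)^{-1}$ and $X_c=T^{1/2}M_cT^{1/2}$, where the
operators $M_c=\bar P^{-1/2}P_c\bar P^{-1/2}$ act on the first factor and sum
to one. Put $\alpha_0=1$ and $\alpha_i=kM_i$, and define $\beta_j$ likewise on
the second factor. With $\Xi=(4TT')^{1/4}\le1$,
\begin{equation}
 4\langle a_iu,b_ju\rangle
 =\big\langle\Xi\alpha_i(2T)^{1/2}u,\ \Xi\beta_j(2T')^{1/2}u\big\rangle.
 \label{eq:split}
\end{equation}

Let $H=\log\bar P-\log\bar Q$. Then $\Xi=\cosh(H/2)^{-1/2}$. In the product
\[
 \cosh(y/2)^{-1/2}=\prod_{n\ge1}
 \Big(1+\frac{y^2}{(2n-1)^2\pi^2}\Big)^{-1/2},
\]
each factor is the characteristic function of a product of two independent
centered Gaussians. By L\'evy's continuity theorem,
$\Xi=\int e^{\mathrm irH}\mu(dr)$ for a probability measure $\mu$. For an
operator $\alpha$ on either factor, define
\[
 \tilde\alpha=\int e^{\mathrm irH}\alpha e^{-\mathrm irH}\mu(dr).
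\]
This map is positive and unital, and $\tilde\alpha$ acts on the same factor as
$\alpha$. Moreover,
\begin{gather*}
 \tilde\alpha u-\Xi\alpha u
 =\int e^{\mathrm irH}\alpha(e^{-\mathrm irH}-1)u\,\mu(dr),\\
 \int\|(e^{-\mathrm irH}-1)u\|^2\mu(dr)
 =2\langle u,(1-\Xi)u\rangle\le2\delta^2,
\end{gather*}
because $1-\Xi\le1-\Xi^4=(T-T')^2$. Also
$\|(2T)^{1/2}u-u\|\le\|(2T-1)u\|\le\delta$. Therefore
\begin{equation}
 \|\Xi\alpha(2T)^{1/2}u-\tilde\alpha u\|\le3\|\alpha\|\delta,
 \label{eq:average}
\end{equation}
and the same holds with $T'$ in place of $T$. Since
$\|\alpha_i\|,\|\beta_j\|\le k$, the quantity~\eqref{eq:split} is within
$8k^2\delta$ of $\langle u,\tilde\alpha_i\tilde\beta_ju\rangle$.

It remains to normalize these operators. For $i\ge1$, put
$N_i=k(M_i+M_{k+i})\ge\alpha_i$ and $z=(N_i-1)(2T)^{1/2}u$. Then
$\|z\|\le\sqrt2k$, and the definition of $\Upsilon$ gives
$\|T^{1/2}z\|\le\sqrt2\delta$. As $\Xi^2\le2T^{1/2}$, we get
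$\|\Xi z\|^2\le4k\delta$. Applying~\eqref{eq:average} to $N_i-1$ yields
$\|(\tilde N_i-1)u\|\le5k\sqrt\delta$.

Set $\Theta_i=\max\{\tilde N_i,1\}^{-1/2}$ by functional calculus,
$\Theta_0=1$, and $A_i=\Theta_i\tilde\alpha_i\Theta_i$. Then $A_0=1$,
$0\le A_i\le1$, and $\|\Theta_iu-u\|\le5k\sqrt\delta$. Define $\Theta'_j$ and
$B_j$ likewise. The vector $(\Theta_i\otimes\Theta_j')u$ has norm at most one
and is within $10k\sqrt\delta$ of $u$. Hence
$\langle u,(A_i\otimes B_j)u\rangle$ is within $20k^3\sqrt\delta$ of
$\langle u,\tilde\alpha_i\tilde\beta_ju\rangle$. This
proves~\eqref{eq:rounding}.
\end{proof}

\subsection{Affine relations among projections}
An \emph{affine system} $\cL$ in $k$ projections is a finite list of equations
\[
 \ell_a(A):=\ell_{a0}1+\sum_{i=1}^k\ell_{ai}A_i=0
\]
with real coefficients. For a strategy consisting of projections, define
\[
 \cE=\sum_a\langle\ell_a(A)\otimes\ell_a(B)\rangle
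 +\Big(1+\sum_a\sum_{i\ge1}\ell_{ai}^2\Big)
 \sum_{i\ge1}\langle A_i+B_i-2A_i\otimes B_i\rangle,
\]
with expectations in $\psi$. The last expectation equals
$\|(A_i-B_i)\psi\|^2$. Apply the identity
$2\re\langle v,w\rangle=\|v\|^2+\|w\|^2-\|v-w\|^2$ to $v=\ell_a(A)\psi$ and
$w=\ell_a(B)\psi$, and bound $\|v-w\|$ by Cauchy--Schwarz. This gives
\begin{equation}
 \cE\ge\frac12\sum_a\|\ell_a(A)\psi\|^2+\sum_i\|(A_i-B_i)\psi\|^2.
 \label{eq:defect}
\end{equation}
The \emph{defect} $d(\cL)\ge0$ is the infimum of $\cE$ over these strategies.
It is zero if $\cL$ has a solution in projection matrices: take
$B_i=A_i^{\mathsf T}$ and a maximally entangled state.

\begin{theorem}[Capacity detects the defect]
\label{thm:defect}
For every affine system $\cL$ in $k$ projections and every $\varepsilon>0$,
there is a cq wiretap channel $W[\cL,\varepsilon]$ with $4k+8$ inputs such that
\[
 d(\cL)=0\ \Longrightarrow\ \Cp(W[\cL,\varepsilon])>0,\qquad
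 d(\cL)\ge4\varepsilon\ \Longrightarrow\ \Cp(W[\cL,\varepsilon])=0.
\]
Each receiver obtains one qubit and a classical symbol from an alphabet
depending only on $k$. The real and imaginary parts of the entries are
obtained from $\varepsilon$ and the coefficients of $\cL$ by rational
operations and absolute values.
\end{theorem}

\begin{proof}
Let $G$ be the coefficient matrix of $2\varepsilon-\cE$, so that
$\omega(G)=2\varepsilon-d(\cL)$. Proposition~\ref{prop:bell} gives
$\lambda(\Gamma)\ge2\varepsilon$ in the first case and
$\lambda(\Gamma)\le-\varepsilon$ in the second. Let $W$ be the channel of
Proposition~\ref{prop:realization} with $\eta=\varepsilon$, and put
$W[\cL,\varepsilon]=W\oplus\Ws$. Theorem~\ref{thm:criterion} gives both
implications. The classical symbol is the label of the output block.
\end{proof}

\section{An arc of channels without a finite-letter formula}

\subsection{Infinitely many changes of positivity}
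For $0<h\le1$, let $\cL_h$ be the single equation
\[
 A_1+A_2+A_3+A_4=2-h.
\]
Kruglyak, Rabanovich, and Samo\u{\i}lenko~\cite{KRS} showed that it is
solvable only for a discrete set of values of $h$ in this interval. Equations
of this type were applied to quantum correlations in~\cite{DPP,MPS}. We need
an explicit lower bound on the defect, and we give a direct proof. Put
$W_h=W[\cL_h,2^{-14}h^4]$.

\begin{theorem}[An oscillating family]
\label{thm:arc}
The channels $W_h$ have $24$ inputs, fixed output spaces, and entries that are
semialgebraic functions of $h$. For every integer $n\ge1$,
\[
 \Cp(W_{1/n})>0,\qquad\Cp(W_{1/(n+1/4)})=0.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:defect}, it suffices to estimate the defects.

Let $h=1/n$. On $\mathbb C^n$ with basis $|0\rangle,\ldots,|n-1\rangle$, put
\[
 O_j=(1-jh)\big(\proj{j-1}-\proj j\big),\qquad0\le j\le n,
\]
omitting terms whose index is out of range. Then $\sum_jO_j=-h$. The sum over
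even $j$ and the sum over odd $j$ are each a direct sum of blocks $(-1)$,
$(0)$ and $\diag(c,-c)$ with $0\le c\le1$. Every such block equals $A+A'-1$
for two projections. For the last type, take
\[
 A,A'=\frac12\begin{pmatrix}1+c&\pm\sqrt{1-c^2}\\
 \pm\sqrt{1-c^2}&1-c\end{pmatrix}.
\]
Thus $\cL_h$ has a matrix solution, and its defect is zero.

Now let $h=1/(n+\frac14)$, and take a strategy of projections with
$\cE=\delta^2$. The operators $O=A_1+A_2-1$ and $O'=B_3+B_4-1$ commute, and
\eqref{eq:defect} gives $\|(O+O'+h)\psi\|\le4\delta$. The function
\[
 F(s)=\sin(2\pi s/h)-s
\]
is odd and $(8/h)$-Lipschitz, vanishes at $\pm1$, and satisfies
$F(s)+F(-h-s)=h$. Hence
\begin{equation}
 |\langle F(O)\rangle+\langle F(O')\rangle-h|\le32\delta/h.
 \label{eq:sumF}
\end{equation}
On $[-1,1]$ write $F(s)=(1-s^2)f(s)$, with $f$ odd and $|f|\le8/h$. The
contraction $D=A_1-A_2$ satisfies $D^2=1-O^2$ and $DO=-OD$. Therefore
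\[
 2F(O)=[D,Df(O)]=[D-D',Df(O)],\qquad D'=B_1-B_2.
\]
Since $\|(D-D')\psi\|\le2\delta$, it follows that
$|\langle F(O)\rangle|\le16\delta/h$. The same argument applies to $O'$. Then
\eqref{eq:sumF} gives $h\le64\delta/h$, so $d(\cL_h)\ge2^{-12}h^4$.
\end{proof}

\subsection{Consequences for capacity formulas}
\label{subsec:formula}
Fix the size of the channel. By a \emph{finite-letter formula} we mean a
function of its entries that is first-order definable, with real parameters,
in the real field with exponentiation. This class is closed under arithmetic
operations, logarithms, and suprema or infima over finitely many real
variables subject to definable constraints. It contains the entropies of
matrices of any fixed size. It therefore includes every finite nesting of
optimizations of the usual entropic expressions, provided that the number of
channel uses and the dimensions of the auxiliary systems are bounded in terms
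of the size of the channel.

Wilkie~\cite{Wilkie} proved that this structure is \emph{o-minimal}: every
definable subset of $\mathbb R$ is a finite union of points and intervals. For
the related use of real quantifier elimination in quantum information,
see~\cite{WCP}.

\begin{corollary}[No finite-letter formula]
\label{cor:formula}
For channels of the size in Theorem~\ref{thm:arc}, the set $\{\Cp=0\}$ is not
definable in any o-minimal expansion of the real field. In particular, no
finite-letter formula equals $\Cp$ or has the same zero set. Moreover, for
every $N$ and all sufficiently large $n$,
\[
 P^{(1)}(W_{1/n}^{\otimes N})=0<\Cp(W_{1/n}).
\]
\end{corollary}

\begin{proof}
If the zero set were definable, then so would be $\{h:\Cp(W_h)=0\}$, which has
infinitely many connected components. For fixed $N$, the set
$\{h:P^{(1)}(W_h^{\otimes N})=0\}$ is definable with exponentiation. It
contains a sequence tending to zero, so it contains an interval $(0,h_N)$.
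\end{proof}

\section{Undecidability at fixed size}
\label{sec:undecidable}

\subsection{Two results on quantum correlations}
Let $\cM$ be a tracial ultrapower of the hyperfinite $\mathrm{II}_1$ factor. It
has a faithful tracial state $\operatorname{tr}$, and every nonzero corner
$e\cM e$ is isomorphic to $\cM$. We use two known theorems.

First, Kim, Paulsen, and Schafhauser~\cite[Section~3]{KPS} characterized the
limits of finite-dimensional tensor-product correlations that are
\emph{synchronous}, meaning that equal questions receive equal answers. They
are exactly the correlations $\operatorname{tr}(p_{x,a}p_{y,b})$, where each
$(p_{x,a})_a$ is a projective measurement in $\cM$.

Second, $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP} gives a computable map from
Turing machines to nonlocal games with the following properties. If the machine
halts, the game has a perfect finite-dimensional strategy in which both players
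use the same projective measurements, up to transposition, on a maximally
entangled state. Otherwise its quantum value is at most $\frac12$.

For such a game, write the equations $\sum_ap_{x,a}=1$, together with
$p_{x,a}p_{y,b}=0$ for every losing pair of answers to a pair of questions of
positive probability. The two theorems give the following statement.
\begin{itemize}
\item[$(*)$] From a Turing machine one can compute a finite system of
polynomial equations in projections, with integer coefficients. It has a matrix
solution if the machine halts, and has no solution in $\cM$ otherwise.
\end{itemize}

\subsection{Reduction to a fixed number of projections}
The number of unknowns in $(*)$ depends on the machine. We remove this
dependence by storing the equations in the digits of a coefficient. Programs
were encoded in a real parameter in~\cite{CPW}. Undecidability with a fixed
number of measurements was proved, for a membership problem, in~\cite{FMS}. The
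last step below uses block-matrix encodings of the kind familiar from the
representation theory of $*$-algebras~\cite{OS}.

\begin{proposition}[A fixed number of projections]
\label{prop:fixed}
There are an integer $k_0$ and an algorithm that maps each Turing machine to a
rational affine system $\cL$ in $k_0$ projections, such that $d(\cL)=0$ if and
only if the machine halts.
\end{proposition}

\begin{proof}
We transform the system $(*)$ three times. At each step, a matrix solution of
the old system gives one of the new system, and a solution of the new system in
$\cM$ gives one of the old system in $\cM$.

\emph{Step 1: one equation in three contractions.}
Call the unknown projections $p_0,\ldots,p_{n-1}$. Take unknown contractions
$z_1,z_2,z_3$ and substitute
\[
 p_i=z_1(z_2^\dagger)^iz_3z_2^iz_1.
\]
Require that $z_1$ and all $p_i$ be projections, that the old equations hold
with $z_1$ as the unit, and that $\sum_{i<n}z_2^iz_1(z_2^\dagger)^i=1$. A matrix
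solution of the old system gives a new one with $z_1=\proj0\otimes1$, with
$z_2$ the cyclic shift of $\mathbb C^n$, and with
$z_3=\sum_i\proj i\otimes p_i$. Conversely, a new solution has $z_1\ne0$ and
gives an old one in $z_1\cM z_1$.

Replace these equations $f_a=0$ by the equivalent single equation
$f(z):=\sum_af_a^\dagger f_a=0$. Write $f$ as a sum of $L$ signed words in the
$z_a$ and their adjoints, with repetitions allowed.

\emph{Step 2: equations of a fixed shape.}
Consider two registers $(Y,F)$ and nine instructions $o=0,\ldots,8$.
Instruction $0$ does nothing. Instructions $1,\ldots,7$ multiply $Y$ on the left
by $z_1,z_2,z_3,z_1^\dagger,z_2^\dagger,z_3^\dagger,-1$, respectively.
Instruction $8$ replaces $(Y,F)$ by $(1,F+Y/L)$. Denote the result of
instruction $o$ by $(Y^{[o]},F^{[o]})$.

Building the words of $f$ one at a time gives a program $o_0,\ldots,o_{N-1}$
that takes $(1,0)$ to $(1,f(z)/L)$. We let $o_0=0$ and use instruction $0$
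nowhere else. Let $(Y_i(z),F_i(z))$ be the registers after $i$ instructions.
They are contractions. Extend the program periodically, and define rational
numbers
\[
 t_i=\sum_{j\ge0}2o_{i+j}18^{-j-1}\in[0,1],\qquad t_{i+1}=18t_i-2o_i.
\]

The new unknowns are contractions $z_1,z_2,z_3,V,H,H_1,Y,F,K$ and
$D_0,\ldots,D_8$. We require that $V$ be unitary, that $H=H_1^\dagger H_1$, and
that the $D_o$ be projections that sum to one and commute with $H$. Each $z_a$
must commute with $V$ and $D_0$. Finally, we impose
\begin{gather*}
 V^\dagger HV=18H-\sum_o2oD_o,\qquad V^\dagger KV-K=\frac1N-D_0,\\
 HD_0=t_0D_0,\qquad YD_0=D_0,\qquad FD_0=0,\\
 YVD_o=VY^{[o]}D_o,\qquad FVD_o=VF^{[o]}D_o\qquad(0\le o\le8).
\end{gather*}
Only the three coefficients $t_0$, $1/L$ and $1/N$ depend on the machine.

Given matrices with $f(z)=0$, tensor their space with $\mathbb C^N$. Let
$V|i\rangle=|i+1\bmod N\rangle$, and let $D_o$ select the indices with $o_i=o$.
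Take
\[
 H=\diag(t_i),\quad Y=\diag(Y_i(z)),\quad F=\diag(F_i(z)),\quad
 K=\diag\big(1,\tfrac1N,\ldots,\tfrac{N-1}N\big),
\]
and $H_1=H^{1/2}$. All equations hold, since the registers return to $(1,0)$
after $N$ steps.

Conversely, take a solution in $\cM$, acting faithfully on a Hilbert space. The
equation for $K$ gives $\operatorname{tr}D_0=1/N$, so $D_0\ne0$. For $\xi$ in the
range of $D_0$, put $\xi_i=V^i\xi$. We claim that, for $0\le i\le N$,
\[
 H\xi_i=t_i\xi_i,\qquad D_{o_i}\xi_i=\xi_i,\qquad
 Y\xi_i=Y_i(z)\xi_i,\qquad F\xi_i=F_i(z)\xi_i.
\]
The first identity implies the second. Indeed, a nonzero vector $D_o\xi_i$ is
then an eigenvector of $V^\dagger HV$ with eigenvalue $t_{i+1}+2(o_i-o)$. This
number must lie in $[0,1]$, which forces $o=o_i$. The identities hold at $i=0$.
The equations for $V^\dagger HV$, $YVD_o$ and $FVD_o$ carry the first, third and
fourth from $i$ to $i+1$, because $V$ commutes with the $z_a$ and their
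adjoints. This proves the claim.

As $o_N=0$, we have $0=F\xi_N=V^Nf(z)\xi/L$. Hence $f(z)D_0=0$, and the
operators $z_aD_0$ solve $f=0$ in $D_0\cM D_0$.

\emph{Step 3: affine equations.}
A mean of two unitaries is a contraction. By polar decomposition, every square
matrix contraction is such a mean. Substitute such means for the unknowns, and
introduce a new unitary for each inverse and each subword that occurs. We obtain
a system in a fixed number of unitaries $u_0=1,u_1,u_2,\ldots$. It consists of a
fixed number of equations $u_au_b=u_c$ and $\sum_ar_au_a=0$, with rational
$r_a$. Include the equations $u_au_0=u_a$ and $u_0u_a=u_a$ for every $a$.

Now take unknown projections with $e_1+e_2+e_3=1$. For every $a$ and every pair
$i<j$ in $\{1,2,3\}$, take two more projections with sum $e_i+e_j$, and call
their difference $s^a_{ij}$. Require that
\begin{equation}
 \tfrac12\big(e_i+e_j+\tfrac35(e_i-e_j)+\tfrac45s_{ij}^a\big)
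 \label{eq:anticommute}
\end{equation}
be a projection. This is an affine equation with one further unknown. In the
corner of $e_i+e_j$, both $e_i-e_j$ and $s^a_{ij}$ are self-adjoint unitaries,
and \eqref{eq:anticommute} is a projection exactly when they anticommute. In
that case $s_{ij}^a=v+v^\dagger$, where $v=v_{ij}^a:=e_is_{ij}^ae_j$ satisfies
$vv^\dagger=e_i$ and $v^\dagger v=e_j$.

For each equation $u_au_b=u_c$, require that
\[
 \tfrac13\big(1+s_{12}^a+s_{23}^b+s_{13}^c\big)
\]
be a projection. This is equivalent to $v_{12}^av_{23}^b=v_{13}^c$. Necessity
follows from the $(1,3)$ block of the square. For sufficiency, the operator is
then $y^\dagger y/3$, where $y=e_1+v_{12}^a+v_{13}^c$ and $yy^\dagger=3e_1$.
For each linear equation, require $\sum_ar_as_{12}^a=0$. This defines $\cL$, and
its number $k_0$ of unknowns is fixed.

A matrix solution in unitaries gives a solution of $\cL$ with
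$v_{ij}^a=|i\rangle\langle j|\otimes u_a$. Conversely, in any solution of $\cL$,
the equations involving $u_0$ give
\[
 v_{13}^a=v_{12}^av_{23}^0,\qquad
 v_{23}^a=(v_{12}^0)^\dagger v_{12}^av_{23}^0.
\]
Substitution shows that the unitaries $u_a=v_{12}^a(v_{12}^0)^\dagger$ solve the
previous system in $e_1\cM e_1$. This corner is nonzero because $e_1,e_2,e_3$
have equal traces.

\emph{The defect.}
If the machine halts, then $\cL$ has a matrix solution, and $d(\cL)=0$.
Conversely, suppose $d(\cL)=0$. Choose strategies with $\cE\to0$ whose
correlations converge. By~\eqref{eq:defect} the limit is synchronous, so it is
realized by projections $p_i\in\cM$. The value of $\cE$ at the limit is
$\sum_a\operatorname{tr}(\ell_a(p)^2)$, and this value is zero. Since the trace
is faithful, the $p_i$ solve $\cL$. The system $(*)$ then has a solution in
$\cM$, so the machine halts.
\end{proof}

\subsection{The zero-capacity set}

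\begin{theorem}[Undecidability at fixed size]
\label{thm:undecidable}
There are a fixed input alphabet and fixed output spaces, each describing a
classical symbol and one qubit, with the following property. Among the cq
wiretap channels of this size with entries in $\mathbb Q(i)$, those with $\Cp=0$
do not form a recursively enumerable set. In particular, it is undecidable
whether such a channel has positive private capacity.
\end{theorem}

\begin{proof}
Use the size given by Theorem~\ref{thm:defect} for $k=k_0$. Given a Turing
machine, compute $\cL$ by Proposition~\ref{prop:fixed}. The channels
$W[\cL,1/n]$, $n\ge1$, form a computable sequence with entries in
$\mathbb Q(i)$. If the machine halts, all of them have positive capacity. If it
does not halt, then $d(\cL)>0$, and the capacity is zero for $n\ge4/d(\cL)$. An
enumeration of the zero-capacity channels would thus give an enumeration of the
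nonhalting machines, which is impossible.
\end{proof}

\subsection{One-way secret-key distillation}
Let the sender, Bob and Eve hold many copies of the state
$|\mathcal X|^{-1}\sum_x\proj x\otimes\rho_x\otimes\sigma_x$, where $\mathcal X$
is the input alphabet of $W$. With public communication from the sender, the
distillable key rate is~\cite{DW}
\[
 K_\to(W)=\sup_n\frac1n\max_{X^n\to U\to T}
 \{I(U;B^n|T)-I(U;E^n|T)\},
\]
where $U$ and $T$ are classical.

\begin{corollary}[Key distillation]
\label{cor:key}
We have $K_\to(W)=0$ if and only if $\Cp(W)=0$. Hence
Theorems~\ref{thm:arc} and~\ref{thm:undecidable}, and the nondefinability in
Corollary~\ref{cor:formula}, also hold for $K_\to$.
\end{corollary}

\begin{proof}
Conditioning on $T$ gives $K_\to\le\Cp$. Conversely, suppose that $p(u,x^n)$ has
positive private information. On observing $x^n$, the sender outputs $u$ with
probability $p(u,x^n)$ and a failure symbol otherwise. Let $T$ indicate failure.
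Given success, $(U,X^n)$ has law $p$. Given failure, $U$ is constant. Thus
$K_\to>0$.
\end{proof}

\section{Discussion}
A search over blocklengths and encoders certifies every positive private
capacity in finite time, and the iteration of~\cite{SH} is a practical way to
look for such encoders. Theorem~\ref{thm:undecidable} shows that no computable
stopping rule turns this search into a decision procedure. Every sound and
effectively checkable criterion for zero capacity misses some zero-capacity
channel of one fixed size. Corollary~\ref{cor:formula} adds that, already with
$24$ inputs, no fixed blocklength and no finite-letter formula determines the
zero set.

The obstruction lies in the Hessian of the objective. A classical output symbol
places the same linear form in the input weights on the left and on the right
in~\eqref{eq:q}. The off-diagonal entry of one qubit allows two different forms,
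and this is enough to express a Bell functional.

Three questions are left open here. The side channel uses pure states, and we do
not know whether the results persist for output states of full rank. It also
gives a qubit to both receivers, so our argument does not cover the hybrid
channels of~\cite{TBR,HS}, where one receiver is classical. Finally, we do not
know the smallest input alphabet for which zero private capacity is undecidable.

\end{document}
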